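\documentclass[reprint,aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\newcommand{\W}[1]{\mathcal{W}\big[#1\big]}
\newcommand{\av}[1]{\big[#1\big]_{\mathrm{av}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{False equilibrium in population annealing:\\ detection is NP-hard for multi-spin glasses with random signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the absence of an exact solution, population annealing simulations of spin glasses are trusted if independent runs receive equal free-energy weights, families stay small, and the results are stable under increased effort.
We prove that these criteria can all be met by wrong results, for almost all disorder realizations, and that no efficient test can take their place unless $\mathrm{NP}=\mathrm{RP}$.
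The models are $p$-spin glasses, for any $p\ge3$, with independent and unbiased couplings $\pm1$ on specially constructed hypergraphs in which each of the $N$ spins has at most three interactions.
For heat-bath dynamics, multinomial resampling and suitable polynomial effort, it is NP-hard to tell from the hypergraph whether the disorder-averaged bias of weighted averages is at most $1/N$ in total variation or the energy is wrong by an extensive amount.
This holds at a fixed temperature.
It also holds for diluted finite-range models in two dimensions, at inverse temperatures of order $\ln N$ and with an energy error of order $\sqrt N$.
As a by-product, ground-state energies of these two-dimensional models are NP-hard to compute for typical signs.
The case of pure pair interactions remains open.
\end{abstract}

\maketitle

\section{Introduction}

The systematic error of a Monte Carlo simulation is caused by the states it has not seen, which makes it much harder to assess than the statistical error.
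Population annealing (PA)~\cite{hukushima,machta} is unusually well equipped for the task.
Every run estimates the free energy, and these estimates serve both to combine independent runs into a \emph{weighted average} and to predict the remaining bias~\cite{machta,wang}.
Ebert, Gessert and Weigel~\cite{ebert} proved that weighted averages become exact for infinitely many runs, and measured their bias against exact solutions of the two-dimensional Ising ferromagnet and $\pm J$ spin glass.
For the spin overlap they had to rely on large reference runs, and they advise monitoring the established equilibration metrics.
This raises the question whether such metrics, or any others of moderate cost, can stand in for an exact solution.

For an individually designed instance they cannot.
Testing the convergence of a general Markov chain is computationally hard~\cite{bbm}, and the empirical variance of importance weights can be small long before an estimate has converged~\cite{cd}.
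Such results say little about spin-glass simulations, however, where the couplings are \emph{random} and thousands of realizations are inspected.
A pattern of signs encoding a large trap is exponentially unlikely, and by gauge symmetry no configuration is favored on average.
One therefore expects a failure of the algorithm to announce itself through borderline realizations with erratic weights.
The same gap separates the NP-hardness of spin-glass ground states~\cite{barahona}, which requires chosen couplings, from the instances that are actually simulated.
Hardness for random couplings is known for restricted classes of algorithms~\cite{gj} and for the exact evaluation of partition functions~\cite{gk}.
Closest to our construction is the hardness of the covering radius of linear codes, which is comparable to the distance of a random word from the code~\cite{gmr}.
That result involves neither locality nor temperature or dynamics.
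On the positive side, coupling from the past is exact whenever it terminates~\cite{pw,peron}, and reverse annealing bounds the error of a sampler if reference samples are supplied~\cite{aide}.
Neither is guaranteed to confirm a simulation merely because it is correct.

We show that random signs offer no protection once three or more spins interact.
We construct $\pm J$ glasses of two kinds on which PA behaves impeccably: with probability close to one, all runs agree to any prescribed inverse-polynomial precision, at polynomial cost.
On the first kind the results are correct.
On the second kind PA has missed the equilibrium phase altogether, a situation we call \emph{false equilibrium}.
Both statements are unconditional.
Moreover, it is NP-hard to distinguish the two kinds, so that no polynomial-time test is both sound and complete unless $\mathrm{NP}=\mathrm{RP}$, even if it is only asked about disorder averages.
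We choose which spins interact, but have no control over any coupling.
Nothing is claimed for the undiluted Edwards-Anderson model or for continuous couplings.

Section~\ref{sec:alg} fixes the algorithm.
The models are built and partly solved in Sec.~\ref{sec:models}.
Section~\ref{sec:false} determines what PA computes on them, and Sec.~\ref{sec:hard} derives the hardness results.
We conclude in Sec.~\ref{sec:conclusions}.

\section{Algorithm}\label{sec:alg}

\subsection{Population annealing and weighted averages}

Consider a Hamiltonian $H$ on $\Gamma=\{\pm1\}^N$ with partition function $Z(\beta)$, Boltzmann distribution $\rho_\beta$ and ensemble averages $\langle\cdot\rangle_\beta$.
We use the annealing schedule $\beta_i=i/(2N)$, $0\le i\le f$.
A run starts from $R$ independent uniform configurations and carries out the following steps for $i=1,\ldots,f$.
\begin{enumerate}[(i)]
\item Give each replica $\gamma$ the weight $\exp[-(\beta_i-\beta_{i-1})H(\gamma)]$, and let $Q_i$ be the mean weight.
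\item Draw $R$ replicas independently from the population, with probabilities proportional to the weights.
\item Apply $\theta$ sweeps to each replica independently. A sweep consists of $N$ heat-bath updates of uniformly chosen spins.
\end{enumerate}
The run returns the empirical distributions $\widehat\rho_i$, the population averages $\widehat{\mathcal O}_i$ of observables, and $\widehat Z_i=\exp(-\beta_i\widehat F_i)=2^N\prod_{k\le i}Q_k$.
Results of $M$ independent runs are combined through~\cite{machta,ebert}
\begin{equation}\label{eq:WA}
\W{\widehat{\mathcal O}_i}=\sum_{m=1}^M w_i^{(m)}\widehat{\mathcal O}_i^{(m)},\qquad
w_i^{(m)}=\frac{\widehat Z_i^{(m)}}{\sum_{m'}\widehat Z_i^{(m')}} .
\end{equation}
These estimators are exact for $M\to\infty$ because of the identity~\cite{delmoral}
\begin{equation}\label{eq:unbiased}
\E\big[\widehat Z_i\widehat{\mathcal O}_i\big]=Z(\beta_i)\langle\mathcal O\rangle_{\beta_i}.
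\end{equation}
It follows by induction on $i$ for any finite state space, and it holds directly after resampling as well as after every single update.

\subsection{Equilibration criteria}\label{sec:criteria}

Three kinds of evidence are commonly used~\cite{machta,wang,ebert}.
First, $\beta\widehat F$ should vary little between runs, so that all weights are close to $1/M$.
Second, the mean square family size $\rho_t=R\|\mathfrak n_i\|^2$ should be small compared to $R$.
Here $\|\cdot\|$ is the Euclidean norm, and the $k$th entry of $\mathfrak n_i$ is the fraction of replicas at $\beta_i$ that descend from the $k$th initial replica.
Third, measurements should not drift when $R$, $\theta$ or $M$ is increased.

\section{Models and observables}\label{sec:models}

\subsection{Multi-spin glasses}

Fix $p\ge3$.
A \emph{hypergraph} $\mathcal B$ is a collection of sets of $p$ spins.
It defines the Hamiltonian
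\begin{equation}\label{eq:H}
H(\gamma)=-\sum_{b\in\mathcal B}J_b\,s_b(\gamma),
\end{equation}
where $s_b$ is the product of the spins in $b$ and the $J_b$ are independent and uniform on $\{\pm1\}$.
We write $\mathcal J$ for the disorder realization and $\av{\,\cdot\,}$ for the average over it.
Throughout, every spin occurs in at most three terms, so $|H|\le N$.
We call this the \emph{sparse} geometry.
In the \emph{two-dimensional} geometry we require in addition that the spins occupy distinct sites of a square lattice of linear size $O(\sqrt N)$ and that all terms have bounded diameter.

\subsection{The underlying graph}\label{sec:graph}

Let $d$ and $g\ge2$ be integers.
The input of our construction is a graph $G$ of maximal degree at most $d$, whose vertex set $V$ has a size $n$ divisible by $g$.
We call $G$ \emph{rich} if it has an independent set of size $2n/g$, and \emph{poor} if all its independent sets have size at most $n/(8g)$.
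Two published results are needed.
\begin{enumerate}[(A)]
\item For every $K>1$ there are $d$ and $a\in(0,1)$ such that, for graphs of maximal degree at most $d$, it is NP-hard to distinguish independence number at least $an$ from at most $an/K$. This is the PCP theorem~\cite{almss}, amplified by derandomized graph products~\cite{afwz}.
\item For every $\alpha>0$ one can construct in polynomial time, for all large $n$, regular graphs of constant degree on $n$ vertices whose nontrivial normalized eigenvalues have modulus at most $\alpha$~\cite{alon}. In such a graph every vertex set $C$ has at least $|C|/(\alpha^2+|C|/n)$ neighbors~\cite{tanner}.
\end{enumerate}
Taking $K=24$ and $g=\lceil2/a\rceil$ in (A), and passing to $g$ disjoint copies to ensure divisibility, shows that \emph{distinguishing rich from poor graphs is NP-hard} for suitable $d$ and $g$.

Next take $\alpha^2=1/(4g)$ in (B), with vertex set $V$.
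Split $V$ into groups of size $g$ and let $A$ be the set of groups.
Join $u\in V$ to a group if the group contains a neighbor of $u$ in the graph from (B).
Writing $\partial C\subseteq A$ for the set of groups joined to $C\subseteq V$, we obtain
\begin{equation}\label{eq:expansion}
|\partial C|\ge2|C|\qquad\text{whenever}\quad|C|\le h\coloneqq\frac{|A|}{4}=\frac{n}{4g}.
\end{equation}
Let $\mathcal G$ be the graph on $A\cup V$ formed by these edges and those of $G$.
Every edge has an endpoint in $V$, and all degrees lie between $1$ and a constant $\Delta$.

\subsection{Construction of the hypergraph}\label{sec:construction}

Let $q$ be a large power of two, to be fixed in Lemma~2.
By a \emph{bit} we mean the product of two new spins.
Every edge of $\mathcal G$ carries $\log_2q$ bits.
Their spins are the \emph{interface} spins, whose configuration is denoted by $x$.
A vertex $u$ thus sees a vector $x_u\in\{\pm1\}^{k_u}$ of $k_u=\deg(u)\log_2q$ bits.
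All remaining spins are \emph{inner} spins of a gadget attached to one vertex.

The gadget of $u$ is modeled on the Hamming code.
Put $k=k_u$.
Call the nonzero vectors $z\in\mathbb F_2^k$ \emph{points}, and the triples $\{z,z',z+z'\}$ of distinct points \emph{lines}.
Introduce one bit for each line.
Let $\chi_z$ be the product of the bits of all lines through $z$, multiplied by $x_{u,i}$ if $z$ is the $i$th unit vector.
This is a product of an even number of spins, at most $2^k$.

Each point $z$ contributes to $H$ a \emph{ring} of $\ell_u$ terms $a_{l-1}a_lc_l$, with $l$ taken modulo the even number $\ell_u\ge2^k$.
The $a_l$ are new spins, and each $c_l$ is a product of $p-2$ spins, chosen such that
\begin{equation}\label{eq:ring}
\prod_lc_l=\chi_z .
\end{equation}
For $p=3$, every spin of $\chi_z$ serves as one $c_l$.
The other terms are paired off in their order along the ring, and each pair shares a new \emph{padding} spin.
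For $p>3$ we insert a further $p-3$ new padding spins into both of the terms $2l-1$ and $2l$, for each $l$.
Spins of line bits occur in three terms and all other spins in two.

The ring lengths are given by a single parameter $\ell$,
\begin{equation}\label{eq:lengths}
2^{k_u-1}\ell_u=\ell\quad(u\in A),\qquad2^{k_u-1}\ell_u=q^2\ell\quad(u\in V).
\end{equation}
In the sparse geometry we take $\ell=q^{2\Delta}$, so that $N=\Theta(n)$.
In two dimensions $\ell$ is a large constant multiple of $q^{2\Delta}n$ and $N=\Theta(n^2)$.
The embedding into the lattice is described in App.~\ref{app:plane}.
The anneal ends at a temperature with
\begin{equation}\label{eq:betaf}
\beta_*\le\beta_f-\tfrac12\ln\ell\le\beta_*+1,
\end{equation}
where the constant $\beta_*$ is fixed in Sec.~\ref{sec:true}.
Hence $\beta_f=O(1)$ in the sparse geometry and $\beta_f=O(\ln N)$ in two dimensions.
Constants may depend on $p$, $d$, $g$ and the geometry, but never on $n$, $G$ or $\mathcal J$.
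We always assume that $n$ is large.

\subsection{Summing over the inner spins}

With $t=\tanh\beta$, define $\lambda_u=\lambda_A$ for $u\in A$ and $\lambda_u=\lambda_V$ for $u\in V$, where
\begin{equation}\label{eq:lambda}
\lambda_A=\frac1{t^{-\ell}-1},\qquad\lambda_V=\frac1{t^{-q^2\ell}-1}\le\frac{\lambda_A}{q^2}.
\end{equation}
The last step is Bernoulli's inequality.
Both activities vanish at $\beta=0$ and increase with $\beta$.

\medskip\noindent\textbf{Lemma 1.}
\textit{The couplings determine independent, uniformly distributed vectors $y_u\in\{\pm1\}^{k_u}$ such that
\begin{equation}\label{eq:effective}
\sum_{\text{inner spins}}e^{-\beta H}=Y(\beta)\prod_{u\in A\cup V}\big[1+2^{k_u}\lambda_u\one(x_u=y_u)\big],
\end{equation}
where $Y$ depends neither on $x$ nor on $\mathcal J$.
For given $x$, the least possible number of violated terms is the number of vertices with $x_u\ne y_u$.}

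\medskip\textit{Proof:}
The sum factorizes over gadgets.
Write $e^{\beta J_bs_b}=(1+tJ_bs_b)\cosh\beta$ and average over the inner spins of one gadget.
By Eq.~\eqref{eq:ring}, the average over the spins $a_l$ of the ring of $z$ leaves the factor $1+t^{\ell_u}J_z\chi_z$, where $J_z$ is the product of the couplings along the ring.

Expand the product of these factors as a sum over sets $T$ of points.
The average over line bits retains those $T$ that meet every line an even number of times.
This says that the indicator function of $T$ is linear, so $T=\{z:v\cdot z=1\}$ for some $v\in\mathbb F_2^k$.
For $v\ne0$ we have $|T|=2^{k-1}$.
Put $y_{u,i}=\prod_{z:z_i=1}J_z$ and $\kappa=t^{2^{k-1}\ell_u}$.
Then $\prod_{z\in T}J_z=\prod_iy_{u,i}^{v_i}$, and the average equals
\begin{equation}
1+\kappa\sum_{v\ne0}\prod_{i=1}^k(x_{u,i}y_{u,i})^{v_i}=1-\kappa+2^k\kappa\,\one(x_u=y_u).
\end{equation}
Since $\kappa/(1-\kappa)=\lambda_u$, Eq.~\eqref{eq:effective} follows.
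The ring of the $i$th unit vector enters $y_{u,i}$ and no other component, which makes all components independent and uniform.
Finally, $1-\kappa$ is of exact order $e^{-2\beta}$ for $\beta\to\infty$, which corresponds to one violated term.\hfill$\square$

\medskip
We call $u$ \emph{matched} if $x_u=y_u$.
An edge $e=uv$ is \emph{compatible} if $y_u$ and $y_v$ agree on its bits.
Edges are compatible independently with probability $1/q$, and we denote their number by $\nu$.
Only a compatible edge can have two matched endpoints.

Expanding Eq.~\eqref{eq:effective} amounts to \emph{marking} each matched vertex independently with probability $2^{k_u}\lambda_u/(1+2^{k_u}\lambda_u)$.
After averaging over $x$, the marked set $S$ has the weight
\begin{equation}\label{eq:hardcore}
\prod_{u\in S}\lambda_u\prod_{e\subseteq S}\sigma_e,\qquad\sigma_e\coloneqq q\,\one(e\text{ is compatible}).
\end{equation}
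Given $S$, the interface is uniform among the configurations that match all of $S$.
Given the interface, the inner spins of different gadgets are independent of each other and of $S$.

Our order parameter is the number $\omega(\gamma)$ of matched vertices in $V$.
It defines the \emph{restricted ensemble}
\begin{equation}
\Omega\coloneqq\{\gamma:\omega(\gamma)\le h\},\qquad\mu_\beta\coloneqq\rho_\beta(\,\cdot\mid\Omega),
\end{equation}
with partition function $Z^\Omega$ and averages $\langle\cdot\rangle^\Omega_\beta$.
The set $\Omega$ is never empty, as each $u\in V$ can be left unmatched through one of its edges to $A$.

\section{False equilibrium}\label{sec:false}

\subsection{Key ideas and main result}

Equation~\eqref{eq:hardcore} describes a hard-core gas on $\mathcal G$ with a small density of defective edges.
The random signs decide which pattern each gadget prefers, but whatever they are, neighboring gadgets almost always disagree.
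On cooling, the gas fills $A$ first.
By Eq.~\eqref{eq:expansion}, every moderate intrusion into $V$ is then unfavorable, regardless of $G$.
We show that PA equilibrates this phase completely and never comes near its boundary.
Whether a better phase exists beyond the boundary depends on the independence number of $G$.

\medskip\noindent\textbf{Theorem 1.}
\textit{Fix $p\ge3$, $d$, $g\ge2$ and one of the two geometries.
There are constants $q$, $\beta_*$, $c_0\ge1$ and $c>0$ such that the following holds for the model built from any $G$ with $n$ large enough.
Let $0<\varepsilon\le1/N$, and perform $M$ runs of the algorithm in Sec.~\ref{sec:alg} with
\begin{equation}\label{eq:window}
M\le1/\varepsilon,\qquad\varepsilon^{-c_0}\le R\le e^{cn},\qquad\varepsilon^{-c_0}\le\theta\le e^{cn}.
\end{equation}
Let $\mathcal O$ be an observable with $|\mathcal O|\le1$, which may depend on $\beta$ and $\mathcal J$.
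Then, with probability at least $1-\varepsilon$ over couplings and runs:
\begin{enumerate}[(a)]
\item In every run and at every $\beta_i$, all replicas lie in $\Omega$ and
\begin{equation}\label{eq:main}
\big|\ln\widehat Z_i-\ln Z^\Omega(\beta_i)\big|\le\varepsilon,\qquad\big|\widehat{\mathcal O}_i-\langle\mathcal O\rangle^\Omega_{\beta_i}\big|\le\varepsilon,\qquad\rho_t\le\varepsilon R.
\end{equation}
\item If $G$ is poor, then $\Omega=\Gamma$.
\item If $G$ is rich, then $Z^\Omega(\beta_f)\le e^{-n}Z(\beta_f)$ and $\langle H\rangle^\Omega_{\beta_f}\ge\langle H\rangle_{\beta_f}+n/(2g)$.
\end{enumerate}}

By (a), all criteria of Sec.~\ref{sec:criteria} are met.
Every weight lies within a factor $e^{2\varepsilon}$ of $1/M$, and the weighted averages stay on a plateau while $R$ and $\theta$ grow from polynomial to exponential in $n$.
A sample of much fewer than $1/\varepsilon$ disorder realizations is unlikely to contain a single exception.
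Nevertheless, in case (c) both $\beta F$ and the energy are wrong by an amount of order at least $n$.
The graph without edges is rich and provides an explicit example.

\subsection{Structure of the restricted ensemble}

Let $C=S\cap V$, and let $\pi$ be the joint law of $(\gamma,S)$ conditioned on $|C|\le h$.
On $\Omega$ this condition holds automatically, so the law of $\gamma$ under $\pi(\,\cdot\mid\Omega)$ is $\mu$.
Two vertices of $V$ are \emph{linked} if they are adjacent in $G$ or have a common neighbor in $A$.
Each vertex is linked to at most $\Delta^2$ others.
The \emph{clusters} of a subset of $V$ are its connected components with respect to links.

\medskip\noindent\textbf{Lemma 2.}
\textit{If $q$ is large enough in terms of $\Delta$ and $g$, then for all $\beta\ge0$ and integers $r\ge1$:
\begin{enumerate}[(a)]
\item $\Prob(\nu\ge h/8)\le e^{-n}$ and $\av{\pi(|C|\ge h/8)}\le e^{-n}$.
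\item $\av{\mu(\omega>h/2)}\le\av{\pi(\omega>h/2)}\le3e^{-n}$.
\item If $C$ and $C'$ are drawn independently from $\pi$ for the same $\mathcal J$, the disorder-averaged probability that $C\cup C'$ has a cluster of size at least $r$ is at most $2ne^{-r}$.
\end{enumerate}}

\textit{Proof:}
We use a Peierls argument of the kind familiar from hard-core models on expanders~\cite{jkp}.
Summing Eq.~\eqref{eq:hardcore} over $S\cap A$ gives the weight of $C$ relative to the empty set,
\begin{equation}
\psi(C)=\lambda_V^{|C|}\prod_{e\subseteq C}\sigma_e\prod_{a\in\partial C}\frac{1+\lambda_A\prod_{u\in C,\,u\sim a}\sigma_{ua}}{1+\lambda_A}.
\end{equation}
It factorizes over clusters.
Let $\nu_C$ count the compatible edges with an endpoint in $C$.
All but at most $\nu_C$ of the fractions equal $1/(1+\lambda_A)$, and each of the others is at most the product of the $\sigma_{ua}$ it contains.
Hence
\begin{equation}
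\psi(C)\le\lambda_V^{|C|}\,q^{\nu_C}(1+\lambda_A)^{\nu_C-|\partial C|}.
\end{equation}
If $1\le|C|=s\le h$ and $\nu_C\le s$, Eqs.~\eqref{eq:expansion} and~\eqref{eq:lambda} give $\psi(C)\le q^{-s}$.
Also, $\Prob(\nu_C>s)\le2^{\Delta s}q^{-s}$.
Therefore $\av{\min(1,\psi(C))}\le(2^{\Delta+1}/q)^s$.

Fix a nonempty $U\subseteq V$.
If $U\subseteq C$, let $D$ be the union of the clusters of $C$ that meet $U$.
Deleting clusters preserves the condition $|C|\le h$, so a given set $D$ arises with probability at most $\min(1,\psi(D))$.
There are at most $2^{\Delta^2s}$ candidates of size $s$, because $D$ can be explored from $U$ by recording for each of its vertices which linked vertices belong to it.
Summing over $s\ge|U|$, we find for large $q$
\begin{equation}\label{eq:peierls}
\av{\pi(U\subseteq C)}\le\delta^{|U|},\qquad\delta\coloneqq2^{\Delta^2+\Delta+2}/q.
\end{equation}

The two probabilities in (a) are thus at most $2^{\Delta n}q^{-h/8}$ and $2^n\delta^{h/8}$.
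Both are below $e^{-n}$ for large $q$.

For (b), assign to each $u\in V$ one edge $e_u$ leading to $A$.
Condition on $\mathcal J$ and $S$, and consider the vertices $u\in V\setminus C$ whose edge $e_u$ is incompatible.
If the other endpoint of $e_u$ is marked, $u$ is unmatched.
Otherwise the bits on $e_u$ are uniform, independently for different $u$.
So $h/8$ or more of these vertices are matched with probability at most $2^nq^{-h/8}\le e^{-n}$.
There are at most $|C|+\nu$ other vertices in $V$, and the bound for $\pi$ follows from (a).
Conditioning on $\Omega$ can only increase the probability of $\{\omega\le h/2\}\subseteq\Omega$.

For (c), there are at most $n2^{\Delta^2r}$ connected sets of size $r$.
If one of them lies in $C\cup C'$, then at least half of it lies in $C$ or in $C'$.
By Eq.~\eqref{eq:peierls}, the total probability is at most $2n(2^{\Delta^2+1}\sqrt\delta)^r$.\hfill$\square$

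\subsection{The true equilibrium}\label{sec:true}

We prove parts (b) and (c) of Theorem~1 on the event $\nu<h/8$.
The matched vertices span only compatible edges.
For poor $G$ this gives $\omega\le n/(8g)+\nu\le h$ in every configuration, which is (b).

Now let $G$ be rich.
Since $-\ln t=2\operatorname{artanh}(e^{-2\beta})$, Eqs.~\eqref{eq:betaf} and~\eqref{eq:lambda} imply that at $\beta_f$, as $\beta_*\to\infty$ and uniformly in $\ell$,
\begin{equation}\label{eq:asymptotic}
\ln\lambda_u=2\beta_*+O(1),\qquad\partial_\beta\ln\lambda_u\to2 .
\end{equation}
In this subsection the implied constants do not depend on $\beta_*$.
Up to a common factor, which we drop, both $Z$ and $Z^\Omega$ are sums over at most $4^n$ sets $S$ of $\prod_{u\in S}\lambda_u$, with temperature-independent coefficients in $[0,q^\nu]$.
An independent set of size $2|A|$ has coefficient one in $Z$, so $\ln Z\ge4|A|\beta_*-O(n)$.
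The sets with $|S|\le\frac{15}8|A|$ contribute at most $\exp[\frac{15}4|A|\beta_*+O(n)]$ to either sum.
This is below $e^{-n}Z$ if $\beta_*$ is large.

A set $S$ contributing to $Z^\Omega$ has $|C|\le h$ and contains at most $\nu$ vertices of $\partial C$.
By Eq.~\eqref{eq:expansion},
\begin{equation}\label{eq:size}
|S|\le|C|+|A|-|\partial C|+\nu\le\tfrac54|A| .
\end{equation}
Hence $Z^\Omega\le e^{-n}Z$.
Moreover, the mean of $|S|$ is at least $\frac74|A|$ in the full ensemble and at most $\frac54|A|$ in the restricted one.
Fix $\beta_*$ so large that also $1.9\le\partial_\beta\ln\lambda_u\le2.1$.
Then
\begin{equation}
\langle H\rangle^\Omega-\langle H\rangle=\partial_\beta\ln(Z/Z^\Omega)\ge\big(1.9\cdot\tfrac74-2.1\cdot\tfrac54\big)|A|\ge\frac n{2g},
\end{equation}
which proves (c).
From now on $q$ and $\beta_*$ are constants.
By Eq.~\eqref{eq:asymptotic}, each factor of the product in Eq.~\eqref{eq:effective} lies between one and a constant for all $\beta\le\beta_f$.

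\subsection{Relaxation within the restricted ensemble}

Let $P$ denote one heat-bath update for $\mu=\mu_\beta$ at a random spin.
This is the usual update, except that moves out of $\Omega$ are rejected.
Its Dirichlet form is $\mathcal E(\varphi)=\mu(\varphi\,(1-P)\varphi)$.

\medskip\noindent\textbf{Lemma 3.}
\textit{There is a constant $c_1$ with the following property.
For $0\le\beta\le\beta_f$ and integers $1\le r\le h/(8\Delta^2)$ there is $\eta=\eta(\mathcal J,\beta,r)\ge0$ with $\av{\eta}\le c_1ne^{-r}$ such that
\begin{equation}\label{eq:relax}
\var_\mu\big(P^{N\theta}\varphi\big)\le(Ne^r)^{c_1}/\theta+\eta\qquad\text{whenever }|\varphi|\le1 .
\end{equation}}

\textit{Proof:}
As an average of orthogonal projections, $P$ has spectrum in $[0,1]$, which implies $\mathcal E(P^{N\theta}\varphi)\le1/\theta$.
It therefore suffices to prove the weak Poincar\'e inequality
\begin{equation}\label{eq:wpi}
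\var_\mu\varphi\le(Ne^r)^{c_1}\mathcal E(\varphi)+\eta\qquad\text{whenever }|\varphi|\le1 .
\end{equation}
We build canonical paths~\cite{js} from exchanges between two replicas, in the manner of Houdayer's move~\cite{houdayer}.
Weak Poincar\'e inequalities are also used to analyze annealing in Ref.~\cite{gs}.

\textit{Step 1: exchanges.}
Draw $(x,C)$ and $(x',C')$ independently from $\pi$.
Partition the edges of $\mathcal G$ into the smallest \emph{classes} such that edges sharing an endpoint in $A\cup C\cup C'$ are in the same class.
Enumerate the edges as $e_1,\ldots,e_T$, class by class, according to a rule that depends only on $C\cup C'$.
Let $x^\tau$ agree with $x'$ on $e_1,\ldots,e_\tau$ and with $x$ elsewhere.
Call $\tau$ a \emph{break} if $\tau=0$ or $e_\tau$ completes a class.

The weight of $(x,C)$ under $\pi$ is proportional to
\begin{equation}
\one(|C|\le h)\prod_{a\in A}\big[1+2^{k_a}\lambda_A\one(x_a=y_a)\big]\prod_{u\in C}2^{k_u}\lambda_V\one(x_u=y_u).
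\end{equation}
Each factor of the two products involves a single class.
At a break $\tau$, exchange between the two samples the spins on $e_1,\ldots,e_\tau$, together with the marks of the vertices in $C\cup C'$ incident to these edges.
This is an involution that fixes $C\cup C'$, and it preserves the product of the two weights provided $|C\cup C'|\le h$.
Thus, for each $\tau$ and each interface configuration $\tilde x$,
\begin{equation}\label{eq:break}
\Prob\big(|C\cup C'|\le h,\ \tau\text{ is a break},\ x^\tau=\tilde x\big)\le\pi(\tilde x).
\end{equation}

\textit{Step 2: good pairs.}
Call the pair of samples \emph{good} if $|C\cup C'|\le h$, all clusters of $C\cup C'$ are smaller than $r$, and $\omega(x^\tau)\le h/2$ at all breaks.
By Lemma~2, Eq.~\eqref{eq:break} and $T\le\Delta n$, we have $\av{\Prob(\text{not good})}=O(ne^{-r})$.

A class is a connected set of edges, and it touches at most one cluster of $C\cup C'$.
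For a good pair it therefore has at most $\Delta^2r$ edges.
It follows that $\omega(x^\tau)\le h/2+2\Delta^2r\le h-2$ for all $\tau$.
Given the value $\tilde x$ of $x^\tau$, there are at most $N^2e^{O(r)}$ possibilities for the last break up to $\tau$ and the configuration at that break, since the two configurations differ within one class.
For each possibility, Eq.~\eqref{eq:break}, the inequality $\pi\le\mu$ on $\Omega$ and the boundedness of the factors in Eq.~\eqref{eq:effective} bound the probability by $e^{O(r)}\mu(\tilde x)$.
Consequently,
\begin{equation}\label{eq:congestion}
\Prob(\text{good},\ x^\tau=\tilde x)\le N^2e^{O(r)}\mu(\tilde x).
\end{equation}

\textit{Step 3: inner spins.}
Complete $x^0$ to a configuration $\gamma^0$ by drawing the inner spins from their conditional law.
To pass from $\gamma^{\tau-1}$ to $\gamma^\tau$, change the interface to $x^\tau$ and redraw the inner spins at both endpoints of $e_\tau$ from their conditional law.
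Given the two samples, the inner spins of each $\gamma^\tau$ have the Boltzmann law conditioned on $x^\tau$.
Every gadget is redrawn at least once, so $\gamma^0$ and $\gamma^T$ are independent with law $\pi$.
Extend $\varphi$ by zero outside $\Omega$.
Since $\var_\pi\varphi\ge\pi(\Omega)\var_\mu\varphi$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:telescope}
\var_\mu\varphi\le\eta+\frac T2\sum_{\tau=1}^T\E\big[(\varphi(\gamma^\tau)-\varphi(\gamma^{\tau-1}))^2\,\one(\text{good})\big],
\end{equation}
where $\eta\coloneqq\pi(\Gamma\setminus\Omega)+2\Prob(\text{not good})$ has the required disorder average.

The \emph{block} of an edge $e$ consists of its interface spins and the inner spins at its endpoints.
Let $\rho^{e,\gamma}$ be the Boltzmann distribution conditioned to agree with $\gamma$ outside this block.
By Eq.~\eqref{eq:effective}, every value of the interface spins on $e$ has a probability under $\rho^{e,\gamma}$ that is bounded below by a positive constant.
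Together with Eq.~\eqref{eq:congestion} this gives
\begin{equation}
\Prob\big(\text{good},\ e_\tau=e,\ \gamma^{\tau-1}=\gamma,\ \gamma^\tau=\gamma'\big)\le N^2e^{O(r)}\,\one(\omega(\gamma)\le h-2)\,\mu(\gamma)\,\rho^{e,\gamma}(\gamma').
\end{equation}
If $\omega(\gamma)\le h-2$, then $\rho^{e,\gamma}$ is supported in $\Omega$ and is also a conditional law of $\mu$.
The sum in Eq.~\eqref{eq:telescope} is therefore at most
\begin{equation}\label{eq:blocks}
(Ne^r)^{O(1)}\sum_e\sum_\gamma\mu(\gamma)\,\one\big(\operatorname{supp}\rho^{e,\gamma}\subseteq\Omega\big)\var_{\rho^{e,\gamma}}\varphi .
\end{equation}
Appendix~\ref{app:block} bounds each of these variances by $N^{O(1)}$ times the sum, over the spins of the block, of the mean square change of $\varphi$ under a flip.
Each such flip has heat-bath probability at least $e^{-6\beta}/(2N)=N^{-O(1)}$.
Hence Eq.~\eqref{eq:blocks} is at most $(Ne^r)^{O(1)}\mathcal E(\varphi)$, which proves Eq.~\eqref{eq:wpi}.\hfill$\square$

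\subsection{Convergence to the restricted ensemble}

It remains to prove Theorem~1(a).
Put $r=\lceil30\ln(1/\varepsilon)\rceil$ and $c_0=32c_1+28$.
By Eq.~\eqref{eq:window} we have $\varepsilon\ge e^{-cn}$, so $r$ is admissible in Lemma~3 if $c\le1/5$ is small enough.
Define
\begin{equation}
\xi\coloneqq R^{-1/2}+\sum_{i=1}^f\big[(Ne^r)^{c_1}/\theta+\eta(\mathcal J,\beta_i,r)\big]^{1/2}.
\end{equation}
Each square bracket has disorder average at most $2\varepsilon^{28}$, and $f\le N^2\le\varepsilon^{-2}$.
Hence $\av{\xi}\le\varepsilon^{11}$.

\textit{Restricted runs.}
Consider PA on the state space $\Omega$, started from $\mu_0$ and using the updates $P$.
Write $\mu_i=\mu_{\beta_i}$, and let $W_i=|\Omega|\prod_{k\le i}Q_k/Z^\Omega(\beta_i)$, so that $\E W_i=1$.
Let $\gamma_i^{(j)}$ be the replicas after the sweeps at $\beta_i$, and let $\mathbf v_j$ be unit vectors that are determined before these sweeps.
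We claim that for $|\varphi|\le1$,
\begin{equation}\label{eq:onestep}
\E\bigg\|\frac{W_i}R\sum_{j=1}^R\big[\varphi(\gamma_i^{(j)})-\mu_i(\varphi)\big]\mathbf v_j\bigg\|\le\xi .
\end{equation}
Indeed, condition on the history up to and including resampling.
The summands are then independent, and their fluctuations contribute at most $W_iR^{-1/2}$.
Their conditional means contribute at most $W_i$ times the average of $|P^{N\theta}\varphi-\mu_i(\varphi)|$ over the resampled population.
By Eq.~\eqref{eq:unbiased} this has expectation $\mu_i(|P^{N\theta}\varphi-\mu_i(\varphi)|)$, and Lemma~3 applies.
For $i=0$ and deterministic $\mathbf v_j$, only the fluctuation term is present.

The ratio $\mu_{i+1}/\mu_i$ has mean one under $\mu_i$, and it is less than $3$ because $|H|\le N$ and $\beta_{i+1}-\beta_i=1/(2N)$.
Its population average equals $W_{i+1}/W_i$.
Equation~\eqref{eq:onestep} with $\mathbf v_j=1$ thus gives $\E|W_{i+1}-W_i|\le3\xi$.

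Next let $\mathbf v_j\in\mathbb R^R$ be the basis vector labeling the family of replica $j$.
Given the history up to the end of step $i$, the vector $W_{i+1}\mathfrak n_{i+1}$ has mean $W_iR^{-1}\sum_j(\mu_{i+1}/\mu_i)(\gamma_i^{(j)})\,\mathbf v_j$.
Its expected distance from this mean is at most $W_{i+1}R^{-1/2}$.
So Eq.~\eqref{eq:onestep} gives $\E\|W_{i+1}\mathfrak n_{i+1}-W_i\mathfrak n_i\|\le4\xi$, while $\|\mathfrak n_0\|=R^{-1/2}$.
Altogether,
\begin{equation}
X\coloneqq\max_i|W_i-1|+\max_iW_i\big|\widehat{\mathcal O}_i-\mu_i(\mathcal O)\big|+\max_iW_i\|\mathfrak n_i\|
\end{equation}
satisfies $\av{\E X}\le10f\av{\xi}\le10\varepsilon^9$.
By Markov's inequality, $X\le\varepsilon/4$ in all $M$ runs except with probability $40\varepsilon^7$.
In that case $W_i\ge1/2$, $|\ln W_i|\le\varepsilon/2$, and the last two bounds of Eq.~\eqref{eq:main} hold.

\textit{Actual runs.}
At $\beta=0$ no vertex is marked, so Lemma~2(b) gives $\av{1-\rho_0(\Omega)}\le3e^{-n}$.
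The initial populations of the actual and the restricted runs can hence be coupled to agree, except with probability $3MRe^{-n}$.
A spin flip changes $\omega$ by at most two.
With common random numbers, the runs therefore agree as long as no replica has $\omega>h/2$.

Apply Eq.~\eqref{eq:unbiased} to a restricted run and the observable $\one(\omega>h/2)$.
At any given moment, the probability that $W_i\ge1/2$ and some replica has $\omega>h/2$ is at most $2R\,\mu_i(\omega>h/2)$.
By Lemma~2(b), the disorder-averaged sum over all moments and runs is at most
\begin{equation}
6MR(f+1)(N\theta+1)e^{-n}\le N^4e^{(3c-1)n}\le\varepsilon/4 .
\end{equation}
When the runs agree, the actual estimate is $\widehat Z_i=W_iZ^\Omega(\beta_i)/\rho_0(\Omega)$.
Here $\rho_0(\Omega)\ge1-\varepsilon/4$ except with probability $12e^{-n}/\varepsilon$, which yields the first bound of Eq.~\eqref{eq:main}.
The exceptional probabilities, including $\Prob(\nu\ge h/8)$, add up to less than $\varepsilon$.
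Theorem~1 is proved.\hfill$\square$

\section{Hardness results}\label{sec:hard}

\subsection{Equilibration tests}

We measure the systematic error of weighted averaging by
\begin{equation}
\mathcal D\coloneqq\max_{0\le i\le f}\Big[\big\|\E\,\W{\widehat\rho_i}-\rho_{\beta_i}\big\|_{\mathrm{TV}}\Big]_{\mathrm{av}},\qquad
\operatorname{bias}H\coloneqq\Big[\E\,\W{\widehat H_f}-\langle H\rangle_{\beta_f}\Big]_{\mathrm{av}},
\end{equation}
where $\E$ averages over the runs and $\|\cdot\|_{\mathrm{TV}}\in[0,1]$ is the total variation distance.
Both quantities depend only on the hypergraph and the simulation parameters.

\medskip\noindent\textbf{Theorem 2.}
\textit{For every $p\ge3$ there are constants $c_2,c_3>0$ with the following property.
Use the algorithm of Sec.~\ref{sec:alg} with $R=\theta=N^{c_2}$ and any number $1\le M\le N$ of runs.
Given a sparse hypergraph and a final inverse temperature $\beta_f=O(1)$, it is NP-hard to distinguish between
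\begin{enumerate}[(a)]
\item $\mathcal D\le1/N$, and
\item $\mathcal D\ge1-1/N$ and $\operatorname{bias}H\ge c_3N$.
\end{enumerate}
The same holds for two-dimensional hypergraphs with $\beta_f=O(\ln N)$ and with $c_3\sqrt N$ in place of $c_3N$.}

\medskip\textit{Proof:}
Take $d$ and $g$ for which distinguishing rich from poor graphs is NP-hard.
The hypergraph is computed from $G$ in polynomial time.
Apply Theorem~1 with $\varepsilon=N^{-2}$ and $c_2=\lceil2c_0\rceil$.
Weighted averages are convex combinations, so they inherit the bound on $\widehat{\mathcal O}_i$ in Eq.~\eqref{eq:main}.

If $G$ is poor, let $\mathcal O$ be the indicator function of the set on which $\E\,\W{\widehat\rho_i}$ exceeds $\rho_{\beta_i}$.
This gives $\mathcal D\le2\varepsilon$.
If $G$ is rich, comparing the probabilities of $\Omega$ at $\beta_f$ gives $\mathcal D\ge(1-\varepsilon)(1-e^{-n})-\varepsilon$.
Choosing $\mathcal O=H/N$ gives $\operatorname{bias}H\ge(1-\varepsilon)[n/(2g)-\varepsilon N]-2\varepsilon N\ge n/(3g)$.
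Finally, $n=\Theta(N)$ or $n=\Theta(\sqrt N)$, depending on the geometry.\hfill$\square$

\medskip
An equilibration test ought to accept in case (a) and reject in case (b), say with probability $2/3$.
If a polynomial-time test did so, NP would be contained in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.
No other restriction is placed on the test.
It may inspect the hypergraph, draw its own disorder realizations, store all replicas, perturb the couplings, anneal backwards, or compare with other algorithms.
In particular, no efficient extrapolation to $M\to\infty$ can reliably predict the energy bias to within $c_3N/3$ on all sparse hypergraphs.

The reduction is also economical.
A test with running time $2^{o(N)}$ in the sparse geometry, or $2^{o(\sqrt N)}$ in two dimensions, would distinguish rich from poor graphs in time $2^{o(n)}$.
For comparison, exact reference solutions cost $2^{O(N)}$ by enumeration and $2^{O(\sqrt N)}$ by transfer matrices, respectively.

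\subsection{Ground states for typical disorder}

\noindent\textbf{Corollary.}
\textit{For every $p\ge3$ there is $c_4>0$ with the following property.
Suppose that a polynomial-time algorithm finds, on every two-dimensional hypergraph, the ground-state energy to within $c_4\sqrt N$ for at least two thirds of all sign patterns.
Then $\mathrm{NP}=\mathrm{RP}$.
The same holds for sparse hypergraphs with tolerance $c_4N$.}

\medskip\textit{Proof:}
By Lemma~1, the ground-state energy is $-|\mathcal B|+2(n+|A|-s_{\max})$, where $s_{\max}$ is the largest number of vertices that can be matched simultaneously.
If $G$ is rich, $s_{\max}\ge2|A|$.
If $G$ is poor and $\nu<h/8$, then $\Omega=\Gamma$ and Eq.~\eqref{eq:size} gives $s_{\max}\le\frac54|A|$.
Running the algorithm on randomly drawn signs therefore distinguishes the two cases with probability at least $2/3-e^{-n}$.\hfill$\square$

\section{Conclusions}\label{sec:conclusions}

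For multi-spin $\pm J$ glasses on general sparse hypergraphs or diluted lattices, exact reference solutions have no efficient universal substitute unless $\mathrm{NP}=\mathrm{RP}$.
The obstacle is present even when PA is correct and fast, since it may then be intractable to confirm this.
When PA is wrong, equal free-energy weights, small families and an exponentially long plateau can persist for almost all disorder realizations.
The convergence of weighted averages for $M\to\infty$ is in that case carried by runs too rare to be observed.

The mechanism is a gadget whose ground-state energy takes only two values, the lower one for a single random input.
It turns unbiased signs into an almost deterministic repulsion, and it relies on all couplings having the same modulus.
Multi-spin terms are needed only sparingly.
The padding spins merely equalize the number of spins per term, and all proofs remain valid without them.
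The two-dimensional model then has pair interactions throughout, apart from $O(\sqrt N)$ three-spin terms.
We have not been able to remove these last terms.
Whether equilibration can be tested efficiently for the $\pm J$ model with pair interactions alone is thus left open, but any proof that it can must use a property that so few three-spin terms destroy.

\appendix

\section{Embedding into the square lattice}\label{app:plane}

There are $O(n)$ rings and $O(n)$ spins belonging to bits.
Place the $i$th of these spins at $(i,0)$.
To the $j$th ring assign a closed lattice walk that starts at $(0,j)$, runs to the right along row $j$, and returns along the same row.
On the way out, it descends to $(i,0)$ and comes back for each spin $i$ in its monomial $\chi_z$.
There are boundedly many such excursions, so the shortest walk of this kind has even length $O(n)$.
Any greater even length is obtained by moving the turning point.
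If $\ell/n$ is a sufficiently large constant, all lengths in Eq.~\eqref{eq:lengths} can thus be realized within a square of side $O(n)$.

Put $a_l$ at the $l$th site of the walk, and let spin $i$ enter the term at which the walk reaches $(i,0)$.
Put each padding spin at the site of one of its two terms.
Every row $j\ge1$ is assigned to one ring and every column carries excursions of at most three, so each site holds a bounded number of spins.
After refining the lattice by a constant factor, all spins can be given distinct sites, and all terms have bounded diameter.

\section{Relaxation of a single block}\label{app:block}

We use the cutwidth argument of Ref.~\cite{bkmp}.
List the spins of a block as follows.
First come the boundedly many spins belonging to bits.
They are followed by the rings, one after another and each in cyclic order, with padding spins inserted next to their terms.
For every initial segment of this list, at most $w=O(1)$ terms contain both a spin of the segment and a later spin of the block.

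Let $\tilde\rho=\rho^{e,\gamma}$, and draw $\zeta$ and $\zeta'$ independently from $\tilde\rho$.
Exchanging their first $i$ spins is a bijection on pairs that changes $H(\zeta)+H(\zeta')$ by at most $4w$.
Hence the hybrid that agrees with $\zeta'$ on the first $i$ spins and with $\zeta$ elsewhere has a law bounded by $e^{4\beta w}\tilde\rho$.
Consecutive hybrids differ in at most one spin.
Writing $\zeta^i$ for $\zeta$ with its $i$th spin flipped, the Cauchy-Schwarz inequality gives
\begin{equation}
2\var_{\tilde\rho}\varphi\le Ne^{4\beta w}\sum_i\sum_\zeta\tilde\rho(\zeta)\big[\varphi(\zeta^i)-\varphi(\zeta)\big]^2 .
\end{equation}
Since $\beta\le\beta_f=O(\ln N)$, the prefactor is $N^{O(1)}$.

\end{document}
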